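# On a Secant-Curvature Steplength for the Gradient Method under Pointwise Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baji and Cabot proved that a sufficiently damped curvature-dependent steplength makes the gradient norm decay linearly, provided that all eigenvalues of the Hessian are comparable to one power of the distance to the minimizer. We assume only that the convex function $\phi$ has a minimizer and that its Hessian has condition number at most $K$ at each point. If the curvature is measured along the step, an implicit steplength with no parameter gives

$$|\nabla\phi(x_{n+1})|\le \frac{K-1}{K+1}\,|\nabla\phi(x_n)|,$$

and this factor is sharp. In dimension at least two, an explicit version that does not use $K$ reduces the gradient norm by a factor $\varepsilon$ with $O(K\ln(2K)\ln(e/\varepsilon))$ gradient evaluations, plus a doubly logarithmic cost for the initial guess of the step. In infinite dimension and for $K\ge2$, every deterministic first-order method needs $\frac K4\ln\frac1{3\varepsilon}$ evaluations in the worst case. Thus the gradient norm cannot be accelerated on this class, and the explicit method is optimal up to a logarithm of $K$.

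*Keywords:* Convex optimization, gradient method, curvature-dependent steplength, Barzilai-Borwein stepsize, $\delta$-monotone mapping, oracle complexity

*Mathematics Subject Classification:* 65K10, 90C25, 90C60

## 1. Introduction

Let $H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and let $\phi:H\to\mathbb R$ be convex and differentiable. We study the iteration

$$x_{n+1}=x_n-\lambda_n g_n,\qquad g_n=\nabla\phi(x_n),\tag{1}$$

which stops if $g_n=0$. Alvarez and Cabot [1] showed that the gradient norm decays exactly like $e^{-t}$ when the steepest descent flow is run at a speed dictated by the curvature of $\phi$. Baji and Cabot [2] sought a discrete counterpart. Their algorithm $(GCM)$ is (1) with

$$\lambda_n=\frac{h\,|g_n|^2}{\langle\nabla^2\phi(x_n)g_n,g_n\rangle}.\tag{2}$$

They assume that $\phi$ is of class $\mathcal C^2$ and that, for a minimizer $\bar x$ and constants $q\geq0$ and $0<m\le M$,

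$$m|x-\bar x|^q\,I\le\nabla^2\phi(x)\le M|x-\bar x|^q\,I\qquad\text{for all }x\in H.\tag{$\mathcal H$}$$

Their main result [2, Theorem 4.2] states that, for $h$ small enough, $|g_{n+1}|\le r|g_n|$ with some $r<1$. Put $\kappa=M/m$. The admissible $h$ depends on $\kappa$ and $q$, and their estimate gives at best $r^2=1-1/(4(q+1)^2\kappa^4)$. They point out that $(\mathcal H)$ is restrictive [2, Remark 2.1].

We keep only one consequence of $(\mathcal H)$: at each point, the Hessian has condition number at most $K$. Nothing is assumed about its size, and it may vanish away from the minimizer. The steplength (2) fails in this generality (Example 2.2), so we measure the curvature along the step:

$$\lambda_n=\frac{\langle x_{n+1}-x_n,\,g_{n+1}-g_n\rangle}{|g_{n+1}-g_n|^2}.\tag{3}$$

This is the short Barzilai-Borwein steplength [3], evaluated on the current step instead of the previous one. It is a scalar equation for $\lambda_n$. We obtain three results.

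- Equation (3) has a solution, and every solution gives $|g_{n+1}|\le\frac{K-1}{K+1}|g_n|$ (Theorem 3.1). Under $(\mathcal H)$ this holds with $K=\kappa$, whatever the value of $q$.
- If $\dim H=\infty$ and $K\ge2$, no deterministic method can guarantee a reduction better than $\frac13e^{-4N/K}$ with $N$ evaluations, even if it uses Hessian-vector products (Theorem 3.3). For strongly convex functions with Lipschitz gradient, by contrast, the complexity grows only like the square root of the condition number [15].
- If $\dim H\ge2$, an explicit approximation of (3) matches this lower bound up to a factor $O(\ln 2K)$ and a start-up term, with every trial step counted (Theorem 4.4). This is the main result of the paper.

Section 5 returns to $(\mathcal H)$. There we show that $(GCM)$ converges linearly for $h<2(q+1)/\kappa$, and that this threshold is exact in dimension one.

Let us compare with earlier work. The factor $\frac{K-1}{K+1}$ is classical for the minimal residual iteration on quadratics [11], whose argument we adapt in Theorem 3.1. It is also known for the gradient method under global upper and lower bounds on the Hessian [17]. Smee, Roosta and Wright [16] study (2) and the pointwise analogue of (3), and obtain linear rates near a nondegenerate minimizer. The linear rate of the secant-based method of Malitsky and Mishchenko [13] requires local strong convexity. Rescaled and dual-preconditioned gradient methods [12, 18] converge linearly on power-like functions, but the exponent or a suitable reference function must be supplied. The parameter-free bounds of [8] for growth of order greater than two are polynomial in the inverse accuracy. Goffin's normalized steps [7] contract a bound on the distance to the minimizer under an angle condition, given the angle and an initial bound. The local, nearly linear rates of [5, 6] cover singular nonzero Hessians, as for $x_1^2+x_2^4$. Such functions are outside our assumption, so those results and ours are complementary.

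The class of functions used here comes from quasiconformal analysis, where it was studied by Kovalev and Maldonado [10] and Kovalev [9]. We prove all the estimates on it that we need. As in [2], progress is measured by the gradient norm, and our optimality statements concern this quantity only.

## 2. Basic assumptions

Given $K\ge1$, put $\delta=2\sqrt K/(K+1)$. Note that $\delta^2\ge1/K$ and $\sqrt{1-\delta^2}=\frac{K-1}{K+1}$. Our hypothesis is the following.

$(\mathcal K)$ *The function $\phi$ is of class $\mathcal C^1$, has a minimizer $\bar x$, and satisfies*

$$\langle\nabla\phi(x)-\nabla\phi(z),x-z\rangle\ge\delta\,|\nabla\phi(x)-\nabla\phi(z)|\,|x-z|\qquad\text{for all }x,z\in H.\tag{4}$$

In the terminology of [9], the gradient is $\delta$-monotone. In particular $\phi$ is convex. The next lemma is a known consequence of the Kantorovich inequality.

**Lemma 2.1.** *Let $\phi$ be convex and of class $\mathcal C^2$. Suppose that $\langle\nabla^2\phi(x)u,u\rangle\le K\langle\nabla^2\phi(x)v,v\rangle$ for all $x$ and all unit vectors $u,v$. Then (4) holds. In particular, $(\mathcal H)$ implies $(\mathcal K)$ with $K=\kappa$.*

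**Proof.** Put $w=x-z$. Then $\nabla\phi(x)-\nabla\phi(z)=Aw$, where $A$ is the mean of the Hessian over $[z,x]$. The hypothesis passes to the mean, so $\mu I\le A\le K\mu I$ for some $\mu\ge0$. If $\mu=0$, then $A=0$. Otherwise, $(A-\mu I)(K\mu I-A)\ge0$ gives

$$(K+1)\mu\langle Aw,w\rangle\ge|Aw|^2+K\mu^2|w|^2\ge2\sqrt K\mu|Aw||w|.\qquad\square$$

**Example 2.2.** Unlike $(\mathcal H)$, inequality (4) is preserved by sums of translates and by the addition of linear terms. Thus $\sum_i a_i|x-b_i|^{p_i}$, with $a_i>0$ and $p_i>1$, satisfies $(\mathcal K)$ with $K=\max_i\max\{p_i-1,(p_i-1)^{-1}\}$. Likewise $|x|^4+\langle b,x\rangle$, with $b\neq0$, satisfies $(\mathcal K)$ with $K=3$. For this function and any $h>0$, the steplength (2) gives $|g_1|\to\infty$ as $x_0\to0$, while $|g_0|\to|b|$.

From now on $C$ denotes an absolute constant, which may change from line to line. We set

$$\psi_x(v)=\phi(x+v)-\phi(x)-\langle\nabla\phi(x),v\rangle,\qquad |y\wedge v|=\big(|y|^2|v|^2-\langle y,v\rangle^2\big)^{1/2}.$$

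The following lemma is the basic tool of Section 4. It shows that a variation of the gradient at a small scale spreads to larger scales like a random walk.

**Lemma 2.3.** *Assume $(\mathcal K)$ and $\dim H\ge2$. Let $x,z\in H$, $y=\nabla\phi(x)-\nabla\phi(z)$ and $v\ne0$. Then:*

*(a) $\psi_x(v)\ge\max\{0,\,-\langle y,v\rangle-\langle y,x-z\rangle\}$.*

*(b) For every $r>0$ and every integer $j\ge1$,*

$$\frac{\psi_x(2^jrv)}{2^jr}\ge\frac14\sqrt{\frac jK}\,|y\wedge v|-|\langle y,v\rangle|-\frac{\langle y,x-z\rangle}{r}.$$

*(c) If $y\neq0$, then*

$$\log_2\frac{|v|}{|x-z|}\le CK\Big(1+\frac{\psi_x(v)}{|y||v|}\Big)^2.$$

**Proof.** (a) By convexity, $\psi_x\ge0$. Moreover $\phi(x+v)\ge\phi(z)+\langle\nabla\phi(z),x+v-z\rangle$ and $\phi(z)\ge\phi(x)+\langle\nabla\phi(x),z-x\rangle$. Adding these gives the other bound.

(b) Let $|w|\le|v|/\sqrt K$, and put $a=v+w$ and $b=v-w$. Since $|a||b|\le|v|^2+|w|^2$, we have $\langle a,b\rangle\ge\frac{K-1}{K+1}|a||b|$. So the angle between $a$ and $b$ is at most $\arcsin\delta$. By (4), the angle between $\nabla\phi(p+a)-\nabla\phi(p)$ and $a$ is at most $\arccos\delta$. Hence $\langle\nabla\phi(p+a)-\nabla\phi(p),b\rangle\ge0$ for every $p$, which is also trivially true if one of these vectors vanishes. Integrating over $p\in[x,x+b]$ gives

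$$\psi_x(2v)\ge\psi_x(v+w)+\psi_x(v-w).\tag{5}$$

Write $\psi^r(v)=\psi_x(rv)/r$, and let $S_j$ be a sum of $j$ independent uniform random signs. Choose $w\perp v$ with $|w|=|v|/\sqrt K$ in a plane containing $v$ and $y$. Since $|v+lw|\ge|v|$ for every $l$, we can iterate (5) to get

$$\psi^{2^jr}(v)\ge\mathbb E\,\psi^r(v+S_jw).\tag{6}$$

From $\mathbb ES_j^2=j$, $\mathbb ES_j^4\le3j^2$ and Hölder's inequality, we have $\mathbb E|S_j|\ge\sqrt j/2$. Therefore $\mathbb E\max\{0,A+BS_j\}\ge|B|\sqrt j/4-|A|$ for all real $A,B$. Insert (a) into (6), and use $|\langle y,w\rangle|=|y\wedge v|/\sqrt K$ and $\langle y,x-z\rangle\ge0$.

(c) Put $k=\lceil K\rceil$ and $j=\lfloor\log_2(|v|/|x-z|)\rfloor-k$. We may assume $j\ge1$. Let $r=2^{-j-k}|v|\ge|x-z|$ and $\omega=v/|v|$. Choose a unit vector $\omega'\perp\omega$ in a plane containing $\omega$ and $y$, and set $V=\omega+S_k\omega'/\sqrt K$. Then $\mathbb E|V|\le\sqrt{1+k/K}\le2$. In this plane $|y\wedge V|$ is the absolute value of an affine function of $S_k$, so

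$$\mathbb E|y\wedge V|\ge\max\{|y\wedge\omega|,\tfrac12|y\wedge\omega'|\}\ge|y|/3.$$

By (6) and (b),

$$\frac{\psi_x(v)}{|v|}\ge\mathbb E\,\psi^{2^jr}(V)\ge|y|\Big(\frac1{12}\sqrt{\frac jK}-3\Big).$$

Solving for $j$ proves (c). $\square$

## 3. Gradient with secant curvature method

### 3.1. The implicit steplength

Replacing $\nabla^2\phi(x_n)$ in (2) by the mean of the Hessian over $[x_n,x_{n+1}]$ leads to the equation

$$\langle g_n-g_{n+1},g_n\rangle=h|g_n|^2.\tag{7}$$

We treat (3) and (7) together.

**Theorem 3.1.** *Assume $(\mathcal K)$, and let $g_n\neq0$.*

*(i) Equation (3) has a solution $\lambda_n>0$, and every such solution satisfies*

$$|g_{n+1}|\le\frac{K-1}{K+1}\,|g_n|.$$

*(ii) For $h\in\,]0,1]$, equation (7) has a solution $\lambda_n>0$, and every such solution satisfies $|g_{n+1}|^2\le(1-2h+h^2/\delta^2)|g_n|^2$. The choice $h=\delta^2$ gives the factor in (i).*

**Proof.** Write $g=g_n$, $z_\lambda=x_n-\lambda g$ and $y=y(\lambda)=g-\nabla\phi(z_\lambda)$. By (4),

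$$\langle y,g\rangle\ge\delta|y||g|.\tag{8}$$

As $\lambda\to\infty$, the direction of $z_\lambda-\bar x$ tends to $-g/|g|$. So (4), applied to $z_\lambda$ and $\bar x$, gives $\langle\nabla\phi(z_\lambda),g\rangle\le0$ for large $\lambda$. Equivalently, $\langle y,g\rangle\ge|g|^2$ for large $\lambda$.

(i) Put $\tau(\lambda)=|y|^2/\langle y,g\rangle$, with $\tau=0$ when $y=0$. By (8), $\tau\le|y|/(\delta|g|)$, so $\tau$ is continuous. It vanishes at $0$, and $\tau\ge|y|/|g|\ge1$ for large $\lambda$. Equation (3) reads $\tau=1$, so it has a solution. For any solution, $g_{n+1}=g-y$ is orthogonal to $y$, and (8) gives $|y|\ge\delta|g|$. Hence $|g_{n+1}|^2=|g|^2-|y|^2\le(1-\delta^2)|g|^2$.

(ii) Existence follows by continuity. By (7) and (8), $|y|\le h|g|/\delta$, and it remains to expand $|g-y|^2$. $\square$

**Remark 3.2.** No steplength gives a better factor. Take the quadratic with Hessian $A=\operatorname{diag}(1,K)$ and $g_n=(\sqrt K,1)$. The angle between $g_n$ and $Ag_n$ has cosine $\delta$, so $\min_\lambda|g_n-\lambda Ag_n|=\frac{K-1}{K+1}|g_n|$.

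### 3.2. A lower bound for all deterministic methods

Theorem 3.1 gives $|g_N|\le e^{-2N/K}|g_0|$. We show that the exponent has the best possible order. The proof applies a concave reparametrization to Nesterov's tridiagonal quadratic [15], and uses the resisting oracle of Nemirovsky and Yudin [14].

**Theorem 3.3.** *Let $\dim H=\infty$, $K\ge2$ and $x_0=0$. Consider a deterministic method which makes $N$ calls and then returns a point $\hat x$. Each call submits a pair $(x,v)$ and receives $\phi(x)$, $\nabla\phi(x)$ and $\nabla^2\phi(x)v$. There is a $\mathcal C^\infty$ function which has a minimizer $\bar x\neq x_0$, satisfies the hypothesis of Lemma 2.1, and for which*

$$|\nabla\phi(\hat x)|\ge\tfrac13e^{-4N/K}|\nabla\phi(x_0)|.$$

*There is also such a function for which the bound holds with $\hat x=x_N$ for every sequence of the form (1), however its steplengths are chosen.*

**Proof.** Let $(e_i)_{i\ge1}$ be an orthonormal sequence, to be chosen below, and let $e_0=0$. Define $Te_i=2e_i-e_{i-1}-e_{i+1}$, and let $T=0$ on the orthogonal complement of the $e_i$. Then $A=I+T/4$ satisfies $I\le A\le2I$. Put $\vartheta=3-2\sqrt2$ and $\bar x=\sum_{i\ge1}\vartheta^ie_i$. Since $\vartheta^2-6\vartheta+1=0$, we have $A\bar x=e_1/4$. With $\gamma=2/K$ and $\nu=\vartheta^{2N}|\bar x|^2$, set

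$$f(x)=\langle A(x-\bar x),x-\bar x\rangle,\qquad\phi=(\nu+f)^{(1+\gamma)/2}.$$

Writing $d=Ax-e_1/4$, we find

$$\nabla\phi=(1+\gamma)(\nu+f)^{\frac{\gamma-1}2}d,\qquad\nabla^2\phi=(1+\gamma)(\nu+f)^{\frac{\gamma-1}2}\Big[A-(1-\gamma)\frac{d\otimes d}{\nu+f}\Big].$$

By the Cauchy-Schwarz inequality, the bracket lies between $\gamma A$ and $A$. Its condition number is therefore at most $2/\gamma=K$.

At the $k$-th call, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all vectors submitted so far, including the current pair. Since $f(x)=\langle Ax,x\rangle-\langle e_1,x\rangle/2+\vartheta/4$, the answer depends only on the submitted pair and on $e_1,\dots,e_k$. After the last call, choose the remaining $e_i$ orthogonal also to $\hat x$. All answers are then consistent with the final function, and

$$f(\hat x)\ge|\hat x-\bar x|^2\ge\sum_{i>N}\vartheta^{2i}=\nu.$$

For a sequence (1), the same inequality holds with any fixed $(e_i)$, because $x_N\in\operatorname{span}(e_1,\dots,e_N)$.

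Finally, $f\le|d|^2\le2f$ and $f(0)\le2|\bar x|^2$. It follows that

$$|\nabla\phi(\hat x)|\ge(1+\gamma)2^{-1/2}\nu^{\gamma/2},\qquad|\nabla\phi(0)|\le2(1+\gamma)|\bar x|^\gamma.$$

The ratio is at least $2^{-3/2}\vartheta^{2N/K}\ge\frac13e^{-4N/K}$. $\square$

## 4. Explicit approximation of the steplength

In this section we assume $(\mathcal K)$ and $\dim H\ge2$. In dimension one, (4) holds for every differentiable convex function and carries no quantitative information.

### 4.1. Algorithm $(DSC)$

Let $g_n\neq0$ and $u_n=g_n/|g_n|$. We call a length $s>0$ *short* if $y=g_n-\nabla\phi(x_n-su_n)$ satisfies

$$|y|^2\le\langle y,g_n\rangle,$$

and *long* otherwise. Equality with $y\ne0$ is equation (3), and each test costs one gradient.

By (8), all small lengths are short. If $s$ is short, then $g'=\nabla\phi(x_n-su_n)$ satisfies $\langle g',g_n\rangle\ge|g'|^2$. By convexity $\phi(x_n-su_n)\le\phi(x_n)$, so $\psi_{x_n}(-su_n)\le s|g_n|$. Lemma 2.3(c) with $z=\bar x$ then gives

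$$\log_2(s/|x_n-\bar x|)\le CK.\tag{9}$$

Hence all large lengths are long.

The "Dyadic Secant Curvature" algorithm $(DSC)$ starts from $x_0$ and an arbitrary guess $s_{-1}>0$. Its $n$-th iteration is as follows.

1. Test $2^is_{n-1}$ for $i=0$. If it is short, continue with $i=1,2,4,8,\dots$; if it is long, continue with $i=-1,-2,-4,\dots$. Stop as soon as the outcome changes.
2. Bisect the integer interval between the last two exponents, keeping the lower end short and the upper end long. This produces a short length $s_n$ such that $2s_n$ is long.
3. Set $x_{n+1}=x_n-s_nu_n$.

The search is the usual unbounded search [4], and it does not require the outcome to be monotone in $s$. It uses at most $C\ln(2+|\Delta_n|)$ gradients, where $\Delta_n=\log_2(s_n/s_{n-1})$. Since $s_n$ is short,

$$\langle g_{n+1},g_n\rangle\ge|g_{n+1}|^2.\tag{10}$$

Thus the *progress* $P_n=\ln(|g_0|/|g_n|)$ is nondecreasing. For the long trial we write

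$$z_n=x_n-2s_nu_n,\qquad y_n=g_n-\nabla\phi(z_n),\qquad c_n=\frac{\langle y_n,u_n\rangle}{|y_n|}.$$

By (8) and the definition of a long step,

$$\delta\le c_n\le1,\qquad|y_n|>c_n|g_n|.\tag{11}$$

An individual iteration may make very little progress, because the gradient can change abruptly just beyond $x_{n+1}$. The estimates below show that this cannot happen too often.

### 4.2. Estimates along the iterates

All iterates in this subsection have a nonzero gradient.

**Lemma 4.1.** *Let $a<k$, $p=P_k-P_a$ and $L=s_a+\dots+s_{k-1}$. Then:*

*(i) $|u_{l+1}-u_l|\le\sqrt{2p}$ for $a\le l<k$, and $|u_k-u_a|\le4\sqrt K\,p$.*

*(ii) $|x_k-x_a|\ge e^{-2p}L$.*

*(iii) If $p\le c_a^2/8$, then $L\le8s_a$.*

**Proof.** (i) Put $p_l=P_{l+1}-P_l$. By (10), $\langle u_{l+1},u_l\rangle\ge e^{-p_l}\ge1-p_l$, which gives the first bound. With $d=g_l-g_{l+1}$, shortness and (8) yield

$$2p_l|g_l|^2\ge|g_l|^2-|g_{l+1}|^2=2\langle d,g_l\rangle-|d|^2\ge\langle d,g_l\rangle\ge\delta|d||g_l|.$$

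Hence $|u_{l+1}-u_l|\le2|d|/|g_l|\le4\sqrt K\,p_l$, and we sum over $l$.

(ii) By convexity and (10), $\phi(x_l)-\phi(x_{l+1})\ge s_l|g_{l+1}|^2/|g_l|\ge e^{-2p}|g_a|s_l$. Therefore

$$e^{-2p}|g_a|L\le\phi(x_a)-\phi(x_k)\le|g_a||x_k-x_a|.\tag{12}$$

(iii) Write $c=c_a$ and $\theta=c|g_a|/|y_a|$, so that $0<\theta<1$ by (11). Lemma 2.3(a) gives

$$\phi(x_k)-\phi(x_a)\ge\langle g_a-\theta y_a,x_k-x_a\rangle-\theta\langle y_a,x_a-z_a\rangle\ge-|g_a|\big(\sqrt{1-c^2}\,L+2c^2s_a\big).$$

Together with (12), this yields $(1-c^2/4)L\le(1-c^2/2)L+2c^2s_a$. $\square$

Next we apply Lemma 2.3(b) on a nearly straight part of the path.

**Lemma 4.2.** *Let $b<k$ and $L=s_b+\dots+s_{k-1}$. Let $j\ge1$ be an integer, $\sigma=\sqrt{j/K}$, and let $\alpha,\beta\ge0$ satisfy $\alpha+\beta\le\min\{1/2,\sigma/32\}$. Assume that $|u_l-u_k|\le\alpha$ for $b\le l\le k$. Let $z=x_k\pm tw$, where $w$ is a convex combination of $u_b,\dots,u_k$ and $0<t\le2^{-j-1}L$. If $y=g_k-\nabla\phi(z)$ satisfies $|\langle y,u_k\rangle|\le\beta|y|$, then*

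$$\sigma|y|\le16\Big(|g_b|-|g_k|+\frac{\alpha^2}2|g_k|\Big).$$

**Proof.** Write $x_b-x_k=R\omega$ with $|\omega|=1$ and $R\le L$. Since $\langle u_l,u_k\rangle\ge1-\alpha^2/2$, we have $R\ge L/2$ and $\langle\omega,u_k\rangle\ge1-\alpha^2/2$. In particular $|\omega-u_k|\le\alpha$. Both $|\langle y,\omega\rangle|$ and $|\langle y,w\rangle|$ are thus at most $(\alpha+\beta)|y|$, and $|y\wedge\omega|\ge|y|/2$. Lemma 2.3(b) with $r=2^{-j}R\ge t$ gives

$$\frac{\psi_{x_k}(R\omega)}R\ge\Big(\frac\sigma8-2(\alpha+\beta)\Big)|y|\ge\frac\sigma{16}|y|.$$

By convexity, the left-hand side is at most $\langle g_b-g_k,\omega\rangle\le|g_b|-(1-\alpha^2/2)|g_k|$. $\square$

The key estimate says that the steps cannot shrink through many scales without progress. We fix $\eta=10^{-6}$; the constants are not optimized.

**Lemma 4.3.** *If $a\le N$ and $P_N-P_a\le\eta c_N^2$, then*

$$\log_2\frac{s_a+\dots+s_N}{s_N}\le CKc_N^2.$$

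**Proof.** We may assume $a<N$. Put $c=c_N$ and $\rho_l=s_l+\dots+s_N$, and recall that $Kc^2\ge1$.

Suppose first that $c>1/6$, and let $v=x_a-x_N$. By Lemma 4.1(ii), $|v|\ge(\rho_a-s_N)/2$. By convexity and (11),

$$\psi_{x_N}(v)\le\langle g_a-g_N,v\rangle\le3|g_N||v|\le18|y_N||v|.$$

The conclusion follows from Lemma 2.3(c) with $z=z_N$.

Now let $c\le1/6$. Define

$$J=\lceil4096Kc^2\rceil,\qquad\alpha(j)=\frac1{2000}\sqrt{\frac jK},\qquad j(b,k)=\min\Big\{J,\ 1+\log_2\frac{\rho_b}{\rho_k}\Big\}.$$

Then $64c\le\sqrt{J/K}\le65c\le11$. For $a\le b\le N$, the *exit from $b$* is the first index $k\in\,]b,N]$, if there is one, such that $|u_k-u_b|>\alpha(j(b,k))$.

*Step 1: if $k$ is the exit from $b$, then $j(b,k)\le10^9K(P_k-P_b)$.*

Write $j=j(b,k)$, $\alpha=\alpha(j)$ and $p=P_k-P_b$, and suppose the contrary. Then $p<\alpha^2/250$. Lemma 4.1(i) gives $\alpha<4\sqrt K\,p$, which forces $j\ge16$. It also shows that consecutive directions between $b$ and $k$ differ by at most $\alpha/10$. Hence $|u_k-u_b|\le1.1\alpha$, and $|u_l-u_k|\le2.1\alpha$ for $b\le l\le k$.

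Let $i$ be the first index with $j(b,i)\ge j/2$, so that $b<i\le k$. Since $|u_{i-1}-u_b|\le\alpha/\sqrt2$, we have $|u_i-u_b|\le0.81\alpha$. Thus $|u_k-u_i|\ge0.19\alpha$, and $i<k$. Put $y=g_k-g_i$. Using $|g_k|\le|g_i|\le e^p|g_k|$, we obtain

$$|y|\ge|g_k||u_k-u_i|\ge0.19\alpha|g_k|,$$

$$|\langle y,u_k\rangle|=\Big||g_k|-|g_i|+\tfrac12|g_i||u_i-u_k|^2\Big|\le2.3\alpha^2|g_k|\le12.2\alpha|y|.$$

We apply Lemma 4.2 with $z=x_i$, with the integer $j'=\lceil j/4\rceil$, and with the parameters $2.1\alpha$ and $12.2\alpha$. Here $\sigma=\sqrt{j'/K}\ge1000\alpha$ and $\alpha\le0.006$, so the condition on the parameters holds. Moreover $t=s_i+\dots+s_{k-1}\le\rho_i$, and

$$s_b+\dots+s_{k-1}\ge\rho_b-\rho_i\ge(2^{j/2-1}-1)\rho_i\ge2^{j'+1}t$$

because $j\ge16$. The lemma yields

$$190\alpha^2\le16\big(2p+\tfrac12(2.1\alpha)^2\big)\le37\alpha^2,$$

a contradiction.

*Step 2: the successive exits.* Let $b_0=a$, and let $b_{l+1}$ be the exit from $b_l$ as long as it exists. Denote the last of these indices by $b$. By Step 1, $j(b_l,b_{l+1})\le10^9K\eta c^2=1000Kc^2<J$. So the minimum defining $j(b_l,b_{l+1})$ is given by its second term. Summing the inequalities of Step 1, we get

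$$\log_2(\rho_a/\rho_b)\le10^9K(P_b-P_a)\le1000Kc^2.$$

*Step 3: the last part of the path.* Put $\sigma=\sqrt{J/K}$. There is no exit from $b$, so $|u_l-u_N|\le2\alpha(J)=\sigma/1000$ for $b\le l\le N$. Suppose that $\rho_b\ge2^{J+3}s_N$. Then Lemma 4.2 applies with $k=N$, $j=J$, $z=z_N$, $t=2s_N$, and the parameters $\sigma/1000$ and $c\le\sigma/64$. With (11), it gives

$$64c^2\le\sigma c\le16\Big(2\eta c^2+\frac{\sigma^2}{2\cdot10^6}\Big)<c^2,$$

which is impossible. Therefore $\log_2(\rho_a/s_N)\le1000Kc^2+J+3$. $\square$

### 4.3. Number of gradient evaluations

**Theorem 4.4.** *Assume $(\mathcal K)$ and $\dim H\ge2$. Let $g_0\neq0$, $s_{-1}>0$ and $\varepsilon\in\,]0,1[$. The gradient norms along algorithm $(DSC)$ are nonincreasing, and the algorithm reaches an iterate with $|g_n|\le\varepsilon|g_0|$ after at most*

$$CK\ln(2K)\,\ln\frac e\varepsilon+C\ln\Big(2+\Big|\ln\frac{s_{-1}}{|x_0-\bar x|}\Big|\Big)$$

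*gradient evaluations, where $C$ is an absolute constant.*

**Proof.** Monotonicity follows from (10). Call $n$ *active* if $|g_n|>\varepsilon|g_0|$. We have to bound the sum of $\ln(2+|\Delta_n|)$ over the active indices. We write $\Delta_n^+$ and $\Delta_n^-$ for the positive and negative parts of $\Delta_n$.

*Step 1: rough bounds.* If $\phi(w)\le\phi(x_n)$, then $\psi_{x_n}(w-x_n)\le|g_n||w-x_n|$. Since $|y_n|\ge|g_n|/\sqrt K$, Lemma 2.3(c) with $z=z_n$ gives

$$\log_2(|w-x_n|/s_n)\le CK^2.\tag{13}$$

Taking $n=0$ and $w=\bar x$, and using (9), we find $|\log_2(s_0/|x_0-\bar x|)|\le CK^2$. So the term $\ln(2+|\Delta_0|)$ is within the stated bound.

Next take $w=x_{n+2}$ in (13), noting that $|x_{n+2}-x_n|\ge s_{n+1}-s_n$. In the other direction, convexity and (10) give $\psi_{x_n}(x_{n-1}-x_n)\le s_{n-1}|g_{n-1}|$, to which we apply Lemma 2.3(c) with $z=z_n$. We obtain

$$\ln(1+\Delta_{n+1}^+)\le C\ln(2K),\qquad\ln(1+\Delta_n^-)\le C\ln(2K)+2(P_n-P_{n-1}).\tag{14}$$

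*Step 2: grouping the iterations.* For each $c\in\{1,\frac12,\frac14,\dots\}$ with $c\ge\delta$, divide $[0,\infty[$ into consecutive intervals of length $\eta c^2/4$. A *group of type $c$* consists of the active indices $n$ for which $c/2<c_n\le c$ and $P_n$ lies in a given one of these intervals. Each active index belongs to exactly one group.

Let $n_1<\dots<n_\ell$ belong to a group of type $c$, with $\ell\ge2$. Put $N=n_{\ell-1}$ and $\rho_l=s_l+\dots+s_N$. Lemma 4.1(iii), applied with $a=n_i$ and $k=n_\ell$, and Lemma 4.3 give

$$\rho_{n_i}\le8s_{n_i}\quad(i\le\ell-1),\qquad\log_2(\rho_{n_1}/s_N)\le CKc^2.\tag{15}$$

For $i\le\ell-2$, it follows that $\rho_{n_{i+1}}\le\rho_{n_i}-s_{n_i}\le\frac78\rho_{n_i}$. Hence $(8/7)^{\ell-2}\le\rho_{n_1}/s_N$. Since $Kc^2\ge1$, every group has at most $CKc^2$ elements.

*Step 3: the cost of a group.* For active $n\ge1$ we have

$$\ln(2+|\Delta_n|)\le1+\ln(1+\Delta_n^+)+\ln(1+\Delta_n^-).$$

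We charge the term with $\Delta_n^+$ to the index $n-1$, and the other two terms to $n$. Let $n_1<\dots<n_\ell$ be a whole group of type $c$. For $2\le i\le\ell-2$ we have $s_{n_i+1}\le\rho_{n_i}$ and $s_{n_i-1}\le\rho_{n_{i-1}}$. So (15) gives

$$\Delta_{n_i+1}^+\le3,\qquad\Delta_{n_i}^-\le3+\log_2(\rho_{n_{i-1}}/\rho_{n_i}).$$

The logarithms telescope, so these indices carry a total charge of at most $CKc^2$. At most three indices remain, and for them we use (14). The charge of the group is therefore at most

$$C\big(Kc^2+\ln(2K)\big)+2\sum(P_n-P_{n-1}),$$

where the sum is over its indices $n\ge1$.

*Step 4: summation.* Put $\Lambda=\ln(1/\varepsilon)$. The increments $P_n-P_{n-1}$ over all active indices sum to at most $\Lambda$. There are at most $1+4\Lambda/(\eta c^2)$ nonempty groups of type $c$. There are at most $C\ln(2K)$ types, and they satisfy $\sum c^2\le\frac43$ and $\sum c^{-2}\le\frac43K$. The total charge is thus at most

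$$2\Lambda+C\sum_c\Big(1+\frac\Lambda{c^2}\Big)\big(Kc^2+\ln(2K)\big)\le CK\ln(2K)(1+\Lambda).\qquad\square$$

**Remark 4.5.** For $\dim H=\infty$, $K\ge2$ and $\varepsilon\le1/4$, Theorems 3.3 and 4.4 determine the deterministic complexity up to the factor $\ln(2K)$ and the start-up term. We do not know whether this logarithm can be removed.

## 5. Consequences under assumption $(\mathcal H)$

We end by sharpening [2, Theorem 4.2] under its own hypothesis. Part (a) concerns the original algorithm, and part (c) shows that $(DSC)$ contracts the gradient norm at every step with no tuning.

**Theorem 5.1.** *Assume $(\mathcal H)$, and let $\kappa=M/m$.*

*(a) If $0<h<2(q+1)/\kappa$, then $(GCM)$ satisfies*

$$|x_{n+1}-\bar x|\le\max\Big\{1-\frac h{(q+1)\kappa},\ \frac{h\kappa}{q+1}-1\Big\}\,|x_n-\bar x|.$$

*If $h<2/\kappa$, then also*

$$|g_{n+1}|\le\max\Big\{1-\frac h{2(q+1)\kappa},\ h\kappa-1\Big\}\,|g_n|.$$

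*(b) For every $q,m,M$ and every $h>2(q+1)/\kappa$, there is a function on $\mathbb R$ satisfying $(\mathcal H)$ for which $(GCM)$, started at $x_0=1$, does not converge.*

*(c) If $\dim H\ge2$, then $(DSC)$ satisfies $|g_{n+1}|^2\le\big(1-\frac1{4\kappa}\big)|g_n|^2$.*

**Proof.** Put $r=|x_n-\bar x|>0$, and let $A$ be the mean of the Hessian over $[\bar x,x_n]$. Then

$$x_n-\lambda g_n-\bar x=(I-\lambda A)(x_n-\bar x),\qquad\frac{mr^q}{q+1}I\le A\le\frac{Mr^q}{q+1}I.\tag{16}$$

Let $B_\lambda$ be the mean of the Hessian over $[x_n,x_n-\lambda g_n]$, so that $\nabla\phi(x_n-\lambda g_n)=(I-\lambda B_\lambda)g_n$.

(a) The steplength (2) lies between $h/(Mr^q)$ and $h/(mr^q)$, so (16) gives the first inequality. In particular, the step stays in the ball of radius $r$ around $\bar x$, and $B_{\lambda_n}\le Mr^qI$. By [2, Claim 2.3 and its proof],

$$\int_0^1|tu+(1-t)v|^q\,dt\ge\frac{\max\{|u|^q,|v|^q\}}{2(q+1)}\qquad\text{for all }u,v\in H.$$

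Hence $B_{\lambda_n}\ge\frac{mr^q}{2(q+1)}I$, and the second inequality follows.

(b) Take $\phi'(0)=0$ and $\phi''(x)=a(|x|)|x|^q$, where $a$ is continuous with values in $[m,M]$. If $h>2(q+1)$, a constant $a$ gives $x_{n+1}=(1-\frac h{q+1})x_n$, which diverges. Otherwise, note that $\phi'(1)/\phi''(1)=\int_0^1a(t)t^q\,dt/a(1)$ can take any value in $[\frac1{q+1},\frac\kappa{q+1}[$. Choosing the value $2/h$ gives $x_n=(-1)^n$.

(c) For $\lambda\le1/(Mr^q)$, (16) shows that the step stays in the ball of radius $r$ around $\bar x$. Thus $0\le\lambda B_\lambda\le I$, and the length $\lambda|g_n|$ is short. Since $2s_n$ is long, $\lambda_n=s_n/|g_n|$ exceeds $\lambda^*=1/(2Mr^q)$.

By (16), the step with parameter $\lambda^*$ has length at most $r/(2(q+1))$. Therefore $B_{\lambda^*}\ge\frac12mr^qI$. The quantity $\langle g_n-\nabla\phi(x_n-\lambda g_n),g_n\rangle$ is nondecreasing in $\lambda$, and $s_n$ is short, so

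$$|g_n|^2-|g_{n+1}|^2\ge\langle g_n-g_{n+1},g_n\rangle\ge\lambda^*\langle B_{\lambda^*}g_n,g_n\rangle\ge\frac{|g_n|^2}{4\kappa}.\qquad\square$$
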